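# Loop Delay Meets Bandwidth: The Resolution Limit of Learning Networks via Band-Limited Observations

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Dimovska and Materassi showed that the skeleton of a faithful linear dynamic network can be reconstructed from its output spectrum if every loop contains a delay. Their method uses all frequencies, while an ideal anti-aliasing filter retains only a band $|\omega|\le\Omega<\pi$. We show that, with no bound on the model order, exact reconstruction does not extend to any such band, however long the delays, and we determine how much is lost. For every $\tau\ge1$ we construct two four-node networks with loop delay $\tau$, different skeletons and arbitrarily close spectra on the band. The links on which they disagree have gain at least $\rho(\omega)^\tau/200$ throughout the band, where $\rho\le1$ solves $\rho+\rho^{-1}=2\cos(\omega/2)/\cos(\Omega/2)$. Conversely, consider networks of scalar nodes with bounded, uniformly positive spectra and known lower bounds on the link delays, which force a delay of at least $\tau$ in every loop. No link stronger than a constant times $\rho^\tau$ can then be in dispute. The constant is independent of the number of nodes, and faithfulness is not needed. If the positions of the delays are unknown, a faithfulness margin of order $\rho$ suffices, and for $\Omega\ge\pi/2$ this order cannot be lowered even for acyclic networks.**

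## I. Introduction

Two families of methods recover the topology of a network of dynamic systems from passive observations. Methods derived from the PC algorithm [2], [3] use non-causal Wiener filters and require an acyclic graph. Methods derived from Granger causality [4], [5] tolerate feedback but require a delay in every link. The Mixed Delay (MD) algorithm of Dimovska and Materassi [1], developed further in [6], combines the two. Under a faithfulness assumption, it needs only one delay in each loop.

The motivation in [1] is that data are often sampled too slowly for every delay to be seen. The theorem, however, assumes that the sampled signals themselves obey the network equations. Suppose instead that a network is recorded at $1/m$ of its own rate, through an ideal anti-aliasing filter. The data then carry the spectrum on the band $|\omega|\le\pi/m$ and nothing else. A non-causal Wiener filter is computed frequency by frequency, so it is still available on this band. A causal Wiener filter is not. One might hope that it is enough for the delay around each loop to exceed the sampling period.

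In this article we show that no finite delay is enough when the model order is unrestricted, and we quantify the loss. At low frequency, a loop of delay $\tau$ can make a link of gain about $\exp(-\pi\tau/2m)$ impossible to place, whatever the amount of data. For networks with bounded, uniformly positive spectra and known lower bounds on the link delays, we prove a corresponding upper bound. The two bounds agree up to a constant factor, on every sub-band, when the delay bounds satisfy the triangle inequality. We also determine the faithfulness margin that the tests of [1] need when a short arc of frequencies is missing.

Identifiability from the full spectrum is studied in [5], [8], [9], and [7] gives a full-spectrum counterexample based on cancelling paths. Solo [10] studies how downsampling distorts Granger causality. The closest quantitative work is by Barnett and Seth [11], who solve a bivariate model with a delay and show that its Granger causality decays exponentially as the sampling interval grows. That result concerns one statistic under plain subsampling, whereas our bounds apply to every method. Besserve et al. [12] consider ideal anti-aliasing for a single cause–effect pair. Butler et al. [13] ask whether a causal Nyquist rate can be defined, and Section V gives one for the model studied here. We are not aware of an earlier result that determines the resolution limit for networks with feedback.

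Our analytic tools are classical. Comparing two spectral factors through their quotient is standard (see [8]). So are the conformal map for the complement of a circular arc [16] and bounds of Bernstein–Walsh type [15]. Consequences of causality on a finite band were studied for the Kramers–Kronig relations in [14]. The new point is that the quotient of two network models continues analytically across the observed band, and the delays in the two directions around a loop become zeros on the two sides of the band.

Section II introduces the models, Section III poses the problem, Section IV states the results, and Section V evaluates them numerically. The longer proofs are in the Appendix.

## II. Background notions

### A. Linear Dynamic Influence Models

Let $\Delta=\{|z|>1\}\cup\{\infty\}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

*Definition 1 (Causal transfer functions):* $\mathcal A$ is the algebra of functions $f(z)=\sum_{k\ge0}f_kz^{-k}$, with real coefficients, that are analytic in $\Delta$ and continuous on its closure. The *delay* $\operatorname{del}f$ is the least $k$ with $f_k\ne0$, and $\operatorname{del}0=\infty$. We call $f$ *strictly causal* if $\operatorname{del}f\ge1$. Its *gain* at $\omega$ is $|f(e^{\mathrm i\omega})|$.

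*Definition 2 (Networks):* A Linear Dynamic Influence Model, or *network*, $\mathcal G$ consists of $n\ge2$ scalar stationary processes satisfying $y=H(z)y+e$, where:

- $H$ has entries in $\mathcal A$ and zero diagonal;
- every principal submatrix of $I-H$ is invertible over $\mathcal A$;
- the processes $e_j$ are mutually uncorrelated, with spectra $|F_j|^2$, where $F_j$ is invertible in $\mathcal A$ and $F_j(\infty)>0$.

There is a link $i\to j$ if $H_{ji}\ne0$. The *skeleton* is the set of pairs joined by a link in either direction. The network is *rational* if $H$ and all $F_j$ are rational.

The rational networks are the causal, well-posed, topologically detectable models of [1] with scalar nodes. Self-loops are omitted because they can be absorbed without changing the skeleton.

The *whitening matrix* of the network is $G=\operatorname{diag}(F_j)^{-1}(I-H)$. The output spectrum is $\Phi=(G^*G)^{-1}$, and
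$$F_j=1/G_{jj},\qquad H_{ji}=-G_{ji}/G_{jj}\quad(i\ne j).\tag{1}$$
Conversely, (1) defines a network whenever all principal submatrices of $G$ are invertible over $\mathcal A$ and all $G_{jj}(\infty)$ are positive.

*Definition 3 (Regularity):* For $\kappa\ge1$, a network is *$\kappa$-regular* if $\kappa^{-1}I\preceq\Phi\preceq\kappa I$ and $|F_j|^2\le\kappa$ for all $j$, on the whole unit circle. Equivalently, $\|G\|$, $\|G^{-1}\|$ and $|1/G_{jj}|$ are at most $\sqrt\kappa$ there.

### B. Latencies

*Definition 4 (Latency matrix):* A *latency matrix* $d$ assigns an integer $d_{ji}\ge0$ to each possible link $i\to j$, so that every directed loop of the complete graph has positive total latency. The least total latency of a loop through $j$ is denoted by $\tau_j$. A matrix $X$ over $\mathcal A$ *respects* $d$ if $\operatorname{del}X_{ji}\ge d_{ji}$ for all $i\ne j$. A network respects $d$ if $H$, or equivalently $G$, does.

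A latency matrix does not say which links are present. It only limits how fast they can be, as distances and propagation speeds do.

A network has a strictly causal link in every loop exactly when it respects some latency matrix. Indeed, such a network has an ordering $\prec$ of its nodes in which all links of delay zero point forward. It then respects
$$d^\prec_{ji}=0\ \text{ if }i\prec j,\qquad d^\prec_{ji}=1\ \text{ otherwise}.\tag{2}$$
For this matrix, all $\tau_j$ equal $1$.

## III. The Problem of Reconstructing a Network from a Band

Fix $0<\Omega<\pi$ and call $[-\Omega,\Omega]$ the *band*.

**Band-Limited Skeleton Reconstruction Problem:** Given $\Phi(e^{\mathrm i\omega})$ on the band, to any prescribed accuracy, find the skeleton.

For the full circle, the following is known. We quote it only for comparison.

*Proposition 3.1 ([5]; [1, Theorem 4.3]):* Let a rational network be observed at all frequencies. If all its links are strictly causal, the nonzero off-diagonal components of the one-step Wiener predictor are exactly its links. If every loop contains a strictly causal link and the network is faithful, the MD algorithm returns its skeleton.

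Two points require care when only a band is observed. First, an exactly known rational spectrum is determined by its values on any arc, but this continuation is arbitrarily ill-conditioned when the order is unbounded. We therefore call two networks *$\varepsilon$-close* if $\|\Phi-\Phi'\|\le\varepsilon$ on the band, and we let $\varepsilon$ tend to zero. Second, a link can be hidden in a trivial way.

*Example 3.2:* Take two nodes with unit white noises and the single link $H_{21}=\frac15z^{-1}\big(\frac{1-z^{-1}}2\big)^N$. Its gain is $1/5$ at $\omega=\pi$ and at most $\frac15\sin^N(\Omega/2)$ on the band. For large $N$, this network is $\varepsilon$-close to the empty one.

We therefore measure links on the band itself. For an interval $B\subseteq[-\Omega,\Omega]$ of positive length, let
$$\|f\|_B=\Big(\frac1{|B|}\int_B|f|^2\,d\omega\Big)^{1/2}.$$
The question is how strong a link can be on $B$ and still be explained away by another network.

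*Definition 5 (Resolution):* Fix $d$ and $\kappa$. The *resolution* at node $j$ is
$$R_j(B)=\lim_{\varepsilon\downarrow0}\ \sup\ \|H_{ji}\|_B .$$
The supremum is over all $i\ne j$ and all $\varepsilon$-close pairs $\mathcal G,\mathcal G'$ of rational $\kappa$-regular networks respecting $d$, such that $\{i,j\}$ is not in the skeleton of $\mathcal G'$.

The answer is expressed by the function $\rho:[-\Omega,\Omega]\to(0,1]$ defined by
$$\rho(\omega)+\frac1{\rho(\omega)}=\frac{2\cos(\omega/2)}{\cos(\Omega/2)}.\tag{3}$$
It equals $1$ at the edges of the band, and its minimum is $\rho(0)=\tan\frac{\pi-\Omega}4$.

## IV. Main Results

We begin with the lower bound.

*Theorem 4.1 (Indistinguishable skeletons):* Let $a,b\ge0$ and $L\ge1$ be integers with $\tau=a+b\ge1$, and let $\varepsilon>0$. There are two $\varepsilon$-close, rational, $4$-regular networks $\mathcal G,\mathcal G'$ on four nodes with the following properties.

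1. Both contain the links $1\to2$, $2\to1$, $3\to1$ and $4\to2$. The only other link of $\mathcal G$ is $4\to1$, and the only other link of $\mathcal G'$ is $3\to2$.
2. In both, $2\to1$ has delay $a$, $1\to2$ has delay $b$, and all other links have delay at least $L$.
3. The four common links have gain at least $1/8$ at every frequency. The links $4\to1$ and $3\to2$ have gain at least $\rho(\omega)^\tau/200$ at every frequency of the band.

If rationality is not required, one can take $\varepsilon=0$.

*Proof:* See Appendix B. ■

The two networks have the same number of links and neither skeleton contains the other, so a preference for sparse models does not help. If $a,b\ge1$, both are strictly causal, and ordinary Granger causality would recover each of them from its full spectrum.

*Corollary 4.2:* Let $\Omega=\pi/m$ for an integer $m\ge2$, and let the noises be Gaussian. Suppose the outputs pass through the ideal low-pass filter for the band and every $m$-th sample is kept. For every $N$ and $\delta>0$, the pair in Theorem 4.1 can be chosen so that any method using $N$ samples returns a wrong skeleton with probability at least $1/2-\delta$ on one of the two networks.

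*Proof:* The sampled process has spectrum $m^{-1}\Phi(e^{\mathrm i\theta/m})$ for $|\theta|<\pi$. The two covariance matrices of $N$ samples are therefore bounded below by $I/(4m)$ and differ by at most $\varepsilon/m$ in norm. For fixed $N$, the total variation distance between the two Gaussian laws tends to zero with $\varepsilon$. ■

The next result shows that no network, of any size, does worse by more than a factor depending on $\kappa$.

*Theorem 4.3 (Reconstruction with known latencies):* Let $\varepsilon\ge0$, and let $\mathcal G,\mathcal G'$ be $\varepsilon$-close $\kappa$-regular networks that respect the same latency matrix. For every node $j$, the $j$-th rows of $H$ and $H'$ satisfy
$$\|H_{j\cdot}-H'_{j\cdot}\|_B\le2\kappa^3\|\rho^{\tau_j}\|_B+C\varepsilon .$$
Moreover, if $H'_{ji}=0$, then
$$\|H_{ji}\|_B\le\kappa^2\|\rho^{\tau_j}\|_B+C\varepsilon.\tag{4}$$
The constant $C$ depends only on $\Omega$, $B$, $\tau_j$ and $\kappa$.

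*Proof:* See Appendix C. ■

This gives a reconstruction rule, for which we make no claim of computational efficiency.

> **Band Intersection Rule.** Given an estimate within $\varepsilon/2$ of the true spectrum on the band, consider all $\kappa$-regular networks that respect $d$ and whose spectra are within $\varepsilon/2$ of the estimate there. Report the pairs that belong to all their skeletons.

If the true network is $\kappa$-regular and respects $d$, the rule has no false positives, and it finds every link that exceeds the right side of (4). Together, the two theorems determine the resolution.

*Theorem 4.4 (Resolution limit):* Let $n\ge4$ and $\kappa\ge4$. Suppose the latency matrix satisfies $d_{ji}\le d_{jk}+d_{ki}$ for all distinct $i,j,k$. Then, for every node $j$ and every interval $B$ in the band,
$$\frac1{200}\,\|\rho^{\tau_j}\|_B\ \le\ R_j(B)\ \le\ \kappa^2\,\|\rho^{\tau_j}\|_B .$$
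The upper bound holds for every latency matrix.

*Proof:* The upper bound is (4). By the triangle inequality, $\tau_j=d_{jk}+d_{kj}$ for some $k$. Apply Theorem 4.1 with $j,k$ as nodes $1,2$, with $a=d_{jk}$ and $b=d_{kj}$, and with $L$ larger than all latencies. Choose any two other nodes as $3,4$, and leave the rest isolated with unit white noise. Both networks respect $d$. The link $4\to1$ of $\mathcal G$ gives the lower bound. ■

In this setting the exponent depends only on the total delay around a loop, and not on how it is shared among the links. One delay in every link gives resolution of order $\rho^2$. One delay in every loop, placed as in (2), gives order $\rho$. Both tend to zero on a fixed $B$ as $\Omega\uparrow\pi$, which is why the distinction is invisible with the full spectrum.

The MD algorithm is not told where the delays are, and it relies on faithfulness instead. We now make that assumption quantitative. For an ordering $\prec$ of the nodes, let $G^\prec=UG$, where $U$ is the unique real orthogonal matrix that makes $G^\prec(\infty)$ lower triangular in that ordering, with positive diagonal. Row $j$ of $G^\prec$ is the normalized error filter for predicting $y_j$ from the past of all nodes and the present of the nodes preceding $j$.

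*Definition 6 (Faithfulness margin):* The *margin* of $\mathcal G$ on $B$ is
$$\mu_B(\mathcal G)=\min_{\prec}\ \min_{\{i,j\}\text{ in the skeleton}}\ \max\big(\|G^\prec_{ij}\|_B,\ \|G^\prec_{ji}\|_B\big),$$
with $\mu_B=\infty$ for an empty skeleton.

If $G^\prec_{ij}=G^\prec_{ji}=0$, the predecessor sets of $i$ and $j$, together with the pasts of the nodes, supply separating sets for all three MD tests, as restated in [7]. Hence every rational network that the MD algorithm reconstructs correctly has a positive margin.

*Theorem 4.5 (Unknown latencies):*

(a) Let $\mathcal G,\mathcal G'$ be $\varepsilon$-close $\kappa$-regular networks, each with a strictly causal link in every loop. If both margins exceed $\kappa^{3/2}\|\rho\|_B+C\varepsilon$, the skeletons coincide. Here $C$ depends only on $\Omega$, $B$ and $\kappa$.

(b) Let $\pi/2\le\Omega<\pi$ and $\varepsilon>0$. There are two $\varepsilon$-close, rational, $4$-regular, acyclic networks on four nodes that have different skeletons and margins at least $\|\rho\|_B/2000$ for every $B$.

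*Proof:* See Appendix D. ■

Part (a) is informative when the missing arc is short. For a fixed closed interval $B\subset(-\pi,\pi)$, the required margin is then of order $\pi-\Omega$. Part (b) shows that longer loop delays cannot lower this order, since its networks have no loops at all. It concerns the margin of Definition 6 and does not rule out gains from other notions of faithfulness.

## V. A numerical Example

From (3), uniformly on the band as $\Omega\to0$,
$$\rho(\omega)^\tau=\exp\Big(-\frac\tau2\sqrt{\Omega^2-\omega^2}\,\big(1+O(\Omega^2)\big)\Big).$$
Consider a network that evolves in steps of 1 ms and is recorded through an ideal anti-aliasing filter. The table gives $\rho(0)^\tau$. Under the hypotheses of Theorem 4.4, this is the low-frequency resolution up to the constants in that theorem.

| Recording rate | $\tau=10$ ms | $\tau=20$ ms | $\tau=40$ ms |
|---|---|---|---|
| 500 Hz ($m=2$) | $1.5\cdot10^{-4}$ | $2.2\cdot10^{-8}$ | $4.9\cdot10^{-16}$ |
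| 250 Hz ($m=4$) | $1.8\cdot10^{-2}$ | $3.1\cdot10^{-4}$ | $9.9\cdot10^{-8}$ |
| 100 Hz ($m=10$) | $0.21$ | $4.3\cdot10^{-2}$ | $1.8\cdot10^{-3}$ |

Since $\ln(1/\rho(0))=\frac{\pi}{2m}(1+O(m^{-2}))$, the theorem yields a sampling criterion. To resolve all links of low-frequency gain at least $g$, it is necessary and sufficient to take about
$$\frac\tau m\approx\frac2\pi\ln\frac1g$$
samples per loop delay. This holds up to an additive constant depending on $\kappa$ and a relative error $O(m^{-2})$.

## VI. Conclusions

A delay in every loop allows exact reconstruction from the full spectrum. For networks of unrestricted order, this does not extend to any smaller low-pass band. For regular networks with known latencies satisfying the triangle inequality, the loss is of order $\rho^\tau$, where $\tau$ is the shortest loop latency through the node. With unknown latencies and $\Omega\ge\pi/2$, the critical faithfulness margin is of order $\rho$.

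Our bounds need not meet for latency matrices that violate the triangle inequality. We have not optimized the constants, and we have not treated vector nodes or sampling schemes that admit aliasing.

## Appendix

### A. A change of variable

Put $r=\tan\frac{\pi-\Omega}4\in(0,1)$ and $c=\cos(\Omega/2)=2r/(1+r^2)$. For $|v|\le1$, define
$$\chi=\frac{r-v}{1-rv},\qquad\psi=\frac{r+v}{1+rv},\qquad z(v)=\frac\psi\chi .$$
Both $\chi$ and $\psi$ have modulus at most $1$, with equality for $|v|=1$. Direct calculation gives $z(-v)=1/z(v)$ and
$$\frac{z-1}{z+1}=\tan\frac\Omega2\cdot\frac{2v}{1-v^2},\qquad\chi+\psi=c\,(1+\chi\psi).\tag{5}$$

Let $\mathbb D_\pm=\{|v|<1,\ \pm\operatorname{Re}v>0\}$. The function $2v/(1-v^2)$ maps $\mathbb D_+$ conformally onto the right half-plane. By (5), $z(v)$ therefore maps $\mathbb D_+$ conformally onto $\Delta$. This map extends to a homeomorphism of the closures and commutes with conjugation. The diameter $v=\mathrm ix$, $|x|\le1$, corresponds to the band through
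$$\tan\frac\omega2=\tan\frac\Omega2\cdot\frac{2x}{1+x^2},\tag{6}$$
and the semicircle corresponds to the unobserved arc.

Thus $\chi$ and $\psi$, viewed as functions of $z$, belong to $\mathcal A$. The point $z=\infty$ corresponds to $v=r$, so $\operatorname{del}\chi=1$ and $\psi(\infty)=c\ne0$.

On the band, $\psi=\bar\chi$, $\operatorname{Re}\psi>0$ and $\psi/\chi=e^{\mathrm i\omega}$. Hence $\psi=|\psi|e^{\mathrm i\omega/2}$, and the second identity in (5) becomes (3). We conclude that
$$|\chi|=|\psi|=\rho\ge r\quad\text{on the band}.\tag{7}$$

### B. Proof of Theorem 4.1

We first describe a construction that is also used in Appendix D. Let $\beta,\tilde\beta\in\mathcal A$ have modulus at most $h\le0.11$ and satisfy $\tilde\beta=\bar\beta$ on the band. Using the principal square root, put
$$\alpha=\sqrt{1-\beta\tilde\beta}\in\mathcal A,\qquad Q=\begin{pmatrix}\alpha&\beta\\-\tilde\beta&\alpha\end{pmatrix}.$$
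Then $|\alpha-1|\le h^2$ and $\|Q-I\|\le h+h^2$. On the band, $\alpha$ is real and $Q$ is unitary.

For a $2\times2$ matrix $M$ over $\mathcal A$, define
$$G=\begin{pmatrix}M&\frac{z^{-L}}5\begin{pmatrix}1&-\beta\\0&\alpha\end{pmatrix}\\0&I\end{pmatrix},\qquad G'=\begin{pmatrix}QM&\frac{z^{-L}}5\begin{pmatrix}\alpha&0\\-\tilde\beta&1\end{pmatrix}\\0&I\end{pmatrix}.\tag{8}$$

*Lemma A.1:* Suppose $\|M-I\|\le0.27$ and $\|QM-I\|\le0.27$ on the unit circle. Then $G,G'$ are the whitening matrices of $4$-regular networks with equal spectra on the band.

Moreover, $G$ and $G'$ are uniform limits of whitening matrices of rational $4$-regular networks whose entries have the same delays and the same values at $\infty$. For every $\varepsilon>0$, sufficiently good approximants are $\varepsilon$-close.

*Proof:* Since $\alpha^2+\beta\tilde\beta=1$, we have $G'=(Q\oplus I)G$. Hence $G'^*G'=G^*G$ on the band.

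Both $\|G-I\|$ and $\|G'-I\|$ are at most $0.27+(1+h+h^2)/5<1/2$ on the circle, and hence on $\overline\Delta$ by the maximum principle. All principal submatrices are therefore invertible over $\mathcal A$, and the diagonal entries are positive at $\infty$. Also, the singular values and the moduli of the diagonal entries lie in $[1/2,3/2]$, which gives $4$-regularity.

Now replace each entry by its $N$-th Fejér mean. These means are real polynomials in $z^{-1}$ and converge uniformly on the circle. They preserve zero entries and values at $\infty$, and for large $N$ they preserve delays. The bound $1/2$ persists, so they define rational $4$-regular networks. Their spectra converge uniformly to those of $G$ and $G'$. ■

*Proof of Theorem 4.1:* Take $h=1/20$ and
$$\beta=\frac{\chi^a\psi^b}{20},\qquad\tilde\beta=\frac{\psi^a\chi^b}{20},\qquad M=\begin{pmatrix}1&z^{-a}/5\\z^{-b}/5&1\end{pmatrix}.$$
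On the band, $\tilde\beta=\bar\beta$ and $|\beta|=\rho^\tau/20$ by (7). On the circle, $\|M-I\|=0.2$ and $\|QM-I\|\le0.0525\cdot1.2+0.2<0.27$. Thus Lemma A.1 applies. We have
$$QM=\begin{pmatrix}\alpha+\beta z^{-b}/5&\ \alpha z^{-a}/5+\beta\\\alpha z^{-b}/5-\tilde\beta&\ \alpha-\tilde\beta z^{-a}/5\end{pmatrix}.$$

Since $\operatorname{del}\beta=a$, the function $z^a\beta$ belongs to $\mathcal A$, and its modulus is at most $1/20$. Hence
$$|z^a(QM)_{12}|\ge0.9975/5-0.05>0.149\quad\text{on }\overline\Delta.$$
So $(QM)_{12}$ has delay exactly $a$ and gain greater than $0.149$. The same argument applies to $(QM)_{21}$, with $b$ in place of $a$. Properties 1 and 2 can now be read from (8) and (1).

All diagonal entries of $G$ and $G'$ have modulus at most $1.02$. The entries of the four common links have modulus greater than $0.149$ on the circle. On the band, $|G_{14}|=|G'_{23}|=\rho^\tau/100$. By (1), property 3 holds with strict inequalities.

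This proves the statement with $\varepsilon=0$ and without rationality. Strict inequalities between continuous functions on a compact set survive uniform approximation, so the rational approximants of Lemma A.1 prove the rest. ■

### C. Proof of Theorem 4.3

The key step is a Schwarz lemma that counts the zeros on both sides of the band.

*Lemma A.2:* Let $p=(p_k)$ and $q=(q_k)$ be finite vectors over $\mathcal A$, with $|p|,|q|\le K$ on the unit circle. Suppose that
$$\operatorname{del}p_k\ge s_k,\qquad\operatorname{del}q_k\ge t_k,\qquad s_k+t_k=\tau$$
for nonnegative integers $s_k,t_k$, and that $|p-\bar q|\le\delta$ on the band. Then
$$\|p\|_B\le K\|\rho^\tau\|_B+C\delta,$$
where $C$ depends only on $\Omega$, $B$ and $\tau$.

*Proof:* On the closures of $\mathbb D_+$ and $\mathbb D_-$ respectively, define
$$\varphi_k^+(v)=\frac{p_k(z(v))}{\chi^{s_k}\psi^{t_k}},\qquad\varphi_k^-(v)=\frac{q_k(z(-v))}{\chi^{s_k}\psi^{t_k}} .$$
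In $\overline{\mathbb D}_+$, the denominator vanishes only at $v=r$, to order $s_k$, and the numerator vanishes there at least to that order. The same holds in $\overline{\mathbb D}_-$ at $v=-r$, with order $t_k$. So $\varphi^\pm$ is analytic in $\mathbb D_\pm$ and continuous on its closure.

On the two semicircles, $|\varphi^\pm|\le K$. On the diameter, $q(z(-v))=\overline{q(z(v))}$ because the coefficients are real. By (7), the jump $J=\varphi^+-\varphi^-$ therefore satisfies $|J|\le\delta r^{-\tau}$.

For $v\in\mathbb D_+$, consider the kernel
$$k_v(\zeta)=\frac1{\zeta-v}+\frac{\bar v}{1-\bar v\zeta}.$$
Integrate $\varphi^\pm k_v$ around $\partial\mathbb D_\pm$ and add the results. On $|\zeta|=1$, the form $k_v(\zeta)\,d\zeta/(2\pi\mathrm i)$ is the Poisson probability measure for $v$. Cauchy's theorem thus gives
$$|\varphi^+(v)|\le K+\left|\frac1{2\pi\mathrm i}\int_{-\mathrm i}^{\mathrm i}\frac{J(\zeta)\,d\zeta}{\zeta-v}\right|+\left|\frac1{2\pi\mathrm i}\int_{-\mathrm i}^{\mathrm i}\frac{\bar v\,J(\zeta)\,d\zeta}{1-\bar v\zeta}\right| .$$

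Let $v$ tend horizontally to $\mathrm ix$, with $|x|<1$. The first integral has boundary values for almost every $x$. Up to sign, they are the orthogonal projection of $J$, extended by zero, onto the Hardy space of the half-plane. Their $L^2$ norm is therefore at most that of $J$. The limit of the second term is at most
$$\frac{\delta r^{-\tau}}{2\pi}\int_{-1}^1\frac{|x|\,dy}{1-xy}=\frac{\delta r^{-\tau}}{2\pi}\ln\frac{1+|x|}{1-|x|},$$
which is square integrable in $x$.

Hence $|\varphi^+(\mathrm ix)|\le K+E(x)$ almost everywhere, with $\|E\|_{L^2(-1,1)}\le C_0\delta r^{-\tau}$ for an absolute constant $C_0$. On the band,
$$|p|=\rho^\tau|\varphi^+|\le K\rho^\tau+E.$$
Since $d\omega/dx$ is bounded by (6), taking norms on $B$ completes the proof. ■

*Lemma A.3:* Let $G,G'$ be invertible over $\mathcal A$ and respect a latency matrix $d$. Suppose that they and their inverses have norm at most $\sqrt\kappa$ on the circle. Suppose also that $\Phi=(G^*G)^{-1}$ and $\Phi'=(G'^*G')^{-1}$ differ by at most $\varepsilon$ on the band. Then, for every $j$,
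$$G_{j\cdot}=\lambda\,G'_{j\cdot}+u,\qquad\|u\|_B\le\kappa^{3/2}\|\rho^{\tau_j}\|_B+C\varepsilon,\tag{9}$$
for some $\lambda\in\mathcal A$ and some row vector $u$ over $\mathcal A$. The constant $C$ depends only on $\Omega$, $B$, $\tau_j$ and $\kappa$.

*Proof:* Let $D_{ji}$ be the least total latency of a directed path from $i$ to $j$, with $D_{jj}=0$. Since $D_{ji}\le D_{jk}+D_{ki}$, the matrices $X$ with $\operatorname{del}X_{ji}\ge D_{ji}$ for all $i,j$ form an algebra over $\mathcal A$. This algebra contains $I$, $G$ and $G'$. By the Cayley–Hamilton theorem, it also contains $G^{-1}$ and $G'^{-1}$, because the two determinants are invertible in $\mathcal A$. It therefore contains
$$T=GG'^{-1},\qquad S=G'G^{-1}.$$

On the circle, $\|T\|,\|S\|\le\kappa$ and
$$T-S^*=G(\Phi'-\Phi)G'^* .$$
So $\|T-S^*\|\le\kappa\varepsilon$ on the band.

Put $p=(T_{jk})_{k\ne j}$ and $q=(S_{kj})_{k\ne j}$. A closed walk through $j$ and $k$ contains a loop through $j$, so $D_{jk}+D_{kj}\ge\tau_j$. Lemma A.2 therefore applies with $s_k=\min(D_{jk},\tau_j)$ and $t_k=\tau_j-s_k$. It gives
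$$\|p\|_B\le\kappa\|\rho^{\tau_j}\|_B+C\varepsilon.$$

Finally, $G=TG'$. So (9) holds with $\lambda=T_{jj}$ and $u=\sum_{k\ne j}T_{jk}G'_{k\cdot}$, because $|u|\le\sqrt\kappa\,|p|$. ■

*Proof of Theorem 4.3:* Apply Lemma A.3 to the two whitening matrices. If $H'_{ji}=0$, then $G_{ji}=u_i$. Hence $|H_{ji}|\le\sqrt\kappa\,|u|$, which proves (4).

For the general bound, let $w=G_{j\cdot}/G_{jj}$ and $w'=G'_{j\cdot}/G'_{jj}$ be the $j$-th rows of $I-H$ and $I-H'$. By (9),
$$G_{jj}(w-w')=u-u_jw' .$$
Since $|w'|\le\kappa$, we obtain $|w-w'|\le\sqrt\kappa\,(1+\kappa)|u|\le2\kappa^{3/2}|u|$. The claim follows from (9). ■

### D. Proof of Theorem 4.5

*Part (a).* Choose an ordering $\prec$ such that $\mathcal G'$ respects the matrix $d^\prec$ of (2). The matrix $G^\prec$ respects $d^\prec$ by construction, and it has the same spectrum and norm bounds as $G$. Apply Lemma A.3 to $G^\prec$ and $G'$, with all $\tau_j=1$.

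If $\{i,j\}$ is not in the skeleton of $\mathcal G'$, then $G'_{ij}=G'_{ji}=0$. By (9), both $\|G^\prec_{ij}\|_B$ and $\|G^\prec_{ji}\|_B$ are at most $\kappa^{3/2}\|\rho\|_B+C\varepsilon$. The margin assumption then implies that $\{i,j\}$ is not in the skeleton of $\mathcal G$. Exchanging the two networks gives equality of the skeletons.

*Part (b).* Use (8) with $L=1$, $h=0.11$ and
$$\beta=\frac1{10}+\frac\chi{100},\quad\tilde\beta=\frac1{10}+\frac\psi{100},\quad M=\begin{pmatrix}\alpha&0\\\tilde\beta&1\end{pmatrix},\quad\text{so that}\quad QM=\begin{pmatrix}1&\beta\\0&\alpha\end{pmatrix}.$$
Both $\|M-I\|$ and $\|QM-I\|$ are at most $h+h^2<0.27$, so Lemma A.1 applies.

The links of $\mathcal G$ are $1\to2$, $3\to1$, $4\to1$ and $4\to2$. Those of $\mathcal G'$ are $2\to1$, $3\to1$, $3\to2$ and $4\to2$. Both graphs are acyclic, and their skeletons differ.

Let a subscript $\infty$ denote the value at $z=\infty$. We have
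$$0.09\le|\beta|,|\tilde\beta|\le0.11,\qquad|\alpha-1|\le0.0121,$$
and $\beta_\infty=0.1$, $\tilde\beta_\infty=0.1+c/100$, $\alpha_\infty\le1$. The second identity in (5) gives
$$\alpha_\infty^2-\alpha^2=\Big(\frac c{10^3}+\frac1{10^4}\Big)\chi\psi,\qquad c-\chi=\psi(1-c\chi).$$
Since $\Omega\ge\pi/2$, we have $1-c>0.29$. On the band, therefore,
$$|\alpha-\alpha_\infty|\le0.0006\,\rho,\qquad|c-\chi|\ge0.29\,\rho.\tag{10}$$

At $z=\infty$, both matrices in (8) are block diagonal with second block $I$. The orthogonal matrix that defines $G^\prec$ or $G'^\prec$ therefore has the form $V\oplus I$, where $V$ depends only on the relative order of nodes $1$ and $2$. There are three cases.

*Case 1: $\mathcal G$ with $1\prec2$, or $\mathcal G'$ with $2\prec1$.* Here $V=I$, and the entry of every link has modulus at least $0.018$.

*Case 2: $\mathcal G$ with $2\prec1$.* Here
$$V=\frac1\nu\begin{pmatrix}\alpha_\infty&\tilde\beta_\infty\\-\tilde\beta_\infty&\alpha_\infty\end{pmatrix},\qquad\nu=(\alpha_\infty^2+\tilde\beta_\infty^2)^{1/2}\le1.01 .$$
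The entries $(1,2)$, $(1,3)$ and $(2,4)$ of $G^\prec$ have moduli $\tilde\beta_\infty/\nu$, $\alpha_\infty/(5\nu)$ and $|\tilde\beta_\infty\beta+\alpha_\infty\alpha|/(5\nu)$, all greater than $0.09$. The entry $(1,4)$ has modulus
$$\frac{|\tilde\beta_\infty\alpha-\alpha_\infty\beta|}{5\nu}=\frac1{5\nu}\left|\tilde\beta_\infty(\alpha-\alpha_\infty)+\frac{\alpha_\infty(c-\chi)}{100}\right| .$$

*Case 3: $\mathcal G'$ with $1\prec2$.* Here
$$V=\frac1{\nu'}\begin{pmatrix}\alpha_\infty&-\beta_\infty\\\beta_\infty&\alpha_\infty\end{pmatrix},\qquad\nu'=(\alpha_\infty^2+\beta_\infty^2)^{1/2}\le1.01 .$$
The entries $(2,1)$, $(1,3)$ and $(2,4)$ of $G'^\prec$ have moduli $\beta_\infty/\nu'$, $|\alpha_\infty\alpha+\beta_\infty\tilde\beta|/(5\nu')$ and $\alpha_\infty/(5\nu')$, all greater than $0.09$. The entry $(2,3)$ has modulus
$$\frac{|\beta_\infty\alpha-\alpha_\infty\tilde\beta|}{5\nu'}=\frac1{5\nu'}\left|\beta_\infty(\alpha-\alpha_\infty)-\frac{\alpha_\infty\psi}{100}\right| .$$

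By (7) and (10), the last modulus in each of Cases 2 and 3 is at least
$$\frac{0.98\cdot0.0029-0.11\cdot0.0006}{5.05}\,\rho>\frac\rho{2000}$$
on the band. Thus, for every ordering, every pair of each skeleton has an entry whose modulus exceeds $\rho/2000$ throughout the band.

The rational approximants of Lemma A.1 have the same values at $\infty$, and hence the same matrices $V$. The strict inequalities therefore persist, and both margins are at least $\|\rho\|_B/2000$ for every $B$. ■
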